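\documentclass[11pt,a4paper]{article}
\usepackage{mathrsfs,amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\di}{\mathrm d}
\newcommand{\R}{\mathbf R}
\newcommand{\E}{\mathbf E}
\newcommand{\PP}{\mathbf P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cV}{\mathcal V}
\newcommand{\cF}{\mathcal F}
\newcommand{\KL}{\mathscr D}
\newcommand{\sI}{\mathrm I}
\newcommand{\sB}{\mathrm B}
\newcommand{\sM}{\mathrm M}
\newcommand{\sZ}{\mathsf Z}
\newcommand{\op}{o_{\mathbf P}}
\newcommand{\Op}{O_{\mathbf P}}
\allowdisplaybreaks

\title{Central Limit Theorems under Sharp Regularity Conditions for Bayesian Neural Networks trained with Variational Inference}
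\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the fluctuations of a wide Bayesian two-layer network trained by variational inference with the idealized, Bayes-by-Backprop or Minimal VI scheme. A Central Limit Theorem (CLT) is known when the activation is bounded with bounded derivatives of all orders. We prove it for a much larger class, which contains ReLU networks with both layers trained. The three schemes turn out to need different amounts of regularity. The idealized scheme needs none. Minimal VI needs a square integrable weak gradient. For bounded activations, Bayes-by-Backprop only needs a weak gradient with tail $o(t^{-3/2})$. On a class of finite data sets these two conditions are necessary and sufficient, the initialization being deterministic in the case of Minimal VI. We also show that the Minimal VI limit is the Bayes-by-Backprop limit plus an independent Gaussian process, which settles the open comparison of their variances. Finally, a second-order CLT identifies the difference between Bayes-by-Backprop and the idealized scheme at the scale of the inverse width.
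\end{abstract}

\tableofcontents

\section{Introduction}

A Bayesian Neural Network (BNN) carries a probability distribution on its weights, and so attaches an uncertainty to each prediction. As the posterior is rarely computable, it is commonly replaced by a Gaussian distribution whose parameters maximize the Evidence Lower Bound (ELBO) \cite{HvC}. The reparametrization trick \cite{KW} allows this maximization to be carried out by stochastic gradient descent (SGD), which gives the \emph{Bayes-by-Backprop} (BbB) algorithm \cite{BCKW}.

For two-layer networks with $N\to\infty$ neurons, Descours, Huix, Guillin, Michel, Moulines and Nectoux analyzed three versions of this algorithm. The \emph{idealized} scheme computes the Gaussian integrals exactly. BbB draws one Gaussian vector per neuron and per step. \emph{Minimal VI} (MiVI) draws two vectors per step and shares them among all neurons. These authors proved a common Law of Large Numbers (LLN) in \cite{colt} and a trajectorial Central Limit Theorem (CLT) in \cite[Theorem 2]{clt}. The limiting fluctuations solve a linear equation whose Gaussian noise is the same for the first two schemes and is different for MiVI.

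That theorem leaves three questions. First, it assumes that the activation and all its derivatives are bounded. This excludes ReLU, and also a Gaussian output layer. How much regularity is really needed? Second, the noise of MiVI has the larger variance, but whether the solutions inherit this ordering is left open in \cite{clt}, where it is observed numerically. Third, at which scale does BbB differ from the idealized scheme? Our contributions answer these questions.

\begin{itemize}
\item We prove the CLT without smoothness (Theorem~\ref{th.clt}). Under a growth condition allowing both layers to be trained, the activation need only be measurable for the idealized scheme, and have a square integrable weak gradient for BbB and MiVI. For BbB with a bounded activation, a gradient with tail $o(t^{-3/2})$ suffices, although the gradient estimator may then have infinite variance. The data need only fourth moments. Under the assumptions of \cite{clt}, the index of the dual Sobolev space drops from $4\lceil\frac{d+1}2\rceil+7$ to the least integer above $\frac{d+1}2+1$, where $d$ is the number of weights of a neuron. This index is optimal.
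\item We prove that the three schemes converge jointly, and that the MiVI limit is the BbB limit plus an independent centered Gaussian process. The variances are therefore ordered at all times and for all test functions. This is also part of Theorem~\ref{th.clt}.
\item We show that the conditions on the gradient are necessary on a class of finite data sets (Theorem~\ref{th.nec}). For an activation with a cusp $|u|^\alpha$, the CLT then holds for BbB exactly when $\alpha>1/3$, and for MiVI with deterministic initialization exactly when $\alpha>1/2$.
\item We prove that $N$ times the difference between BbB and the idealized scheme, run on the same data, is asymptotically Gaussian with explicit mean and variance (Theorem~\ref{th.second}).
\end{itemize}

Section~\ref{sec.setting} describes the model and its mean-field limit. The theorems are stated in Section~\ref{sec.main} and applied to examples in Section~\ref{sec.ex}. All proofs are in the appendices.

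\paragraph{Related works.}
Mean-field limits of two-layer networks with deterministic weights were obtained in \cite{MMN,CB}, among others, and CLT for SGD in \cite{SS,jmlr}. Later work gives rates of convergence \cite{GGK}, uniform-in-time concentration \cite{GNS} and a CLT for nonlinear observables \cite{DL}; see also \cite{BS} for uniform-in-time rates for interacting diffusions. The mean-field gradient flow of ReLU networks is studied in \cite{W}. In \cite{UQ}, for deterministic weights and smooth bounded activations, the covariance of the limiting fluctuations is expressed through a backward transport equation. We borrow this device to write our variances. That paper also points out that the limiting noise must be shown to be independent of the initial fluctuation, which our construction gives directly. In \cite{jmlr}, noise added independently to each neuron alters the CLT once its second-order effect reaches the size $N^{-1/2}$. Our exponent $3/2$ comes from the same kind of balance, with rare large jumps in place of diffusion.

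For BNN, the strongest fluctuation result we know of is that of \cite{clt}. MiVI has since been tested on convolutional networks \cite{SLZSA}, without limit theorems. The cost in variance of sharing a weight perturbation within a mini-batch, for a single gradient estimate, is computed in \cite{flip}. Reparametrization gradients can be biased for discontinuous models \cite{LYY}, which is why we assume a weak derivative for BbB and MiVI.

Our proof does not follow the tightness argument of \cite{clt,jmlr}. It linearizes the particle trajectories, an idea due to Braun and Hepp \cite{BH} and used for the gradient flow of shallow networks in \cite{CRBV}. The new ingredient is the treatment of a noise that is discontinuous in the parameters and may have infinite variance.

\section{Setting and mean-field limit}\label{sec.setting}

\subsection{Variational Inference and Evidence Lower Bound}

We use the model of \cite{colt,clt}. Let $\mathsf X$ be a Borel subset of a Euclidean space and $s:\R^d\times\mathsf X\to\R$ a Borel function. The network with weights $w^1,\dots,w^N\in\R^d$ maps $x$ to $\frac1N\sum_is(w^i,x)$. Set $D=d+1$ and $g(\rho)=\log(1+e^\rho)$. For $\theta=(m,\rho)\in\R^D$, let $q_\theta$ be the density of $\mathcal N(m,g(\rho)^2I_d)$. Under the variational distribution the weights are independent and $w^i\sim q_{\theta^i}$. With $\gamma=\mathcal N(0,I_d)$ and $\langle f,\mu\rangle=\int f\,\di\mu$, put
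\begin{gather*}
\Psi_\theta(z)=m+g(\rho)z,\qquad \phi(\theta,z,x)=s(\Psi_\theta(z),x),\\
H(\theta,x)=\langle\phi(\theta,\cdot,x),\gamma\rangle,\qquad S(\theta,x)=\Var_\gamma\phi(\theta,\cdot,x).
\end{gather*}
The prior of each neuron is $\mathcal N(m_\star,\sigma_\star^2I_d)$, and the Kullback--Leibler divergence of $q_\theta$ from it is
\[
\KL(\theta)=\frac{|m-m_\star|^2}{2\sigma_\star^2}+\frac d2\Big(\frac{g(\rho)^2}{\sigma_\star^2}-1-\log\frac{g(\rho)^2}{\sigma_\star^2}\Big)\ge0.
\]
For the square loss, the regularized ELBO at the data point $(x,y)$ equals
\[
-\frac12\Big(\frac1N\sum_{i=1}^NH(\theta^i,x)-y\Big)^2-\frac1{2N^2}\sum_{i=1}^NS(\theta^i,x)-\frac1N\sum_{i=1}^N\KL(\theta^i).
\]

\subsection{Stochastic Gradient Descent and maximization algorithms}

Fix a learning rate $\kappa>0$. The three algorithms use the same initial parameters $\theta_0^i$ and the same data $(x_k,y_k)$. The symbol $\nabla$ without subscript is the gradient in $\theta$.

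\paragraph{Idealized SGD (I).} This is gradient ascent on the ELBO:
\[
\theta^i_{k+1}=\theta^i_k-\frac\kappa N\Big[\Big(\frac1N\sum_{j=1}^NH(\theta^j_k,x_k)-y_k\Big)\nabla H(\theta^i_k,x_k)+\frac1{2N}\nabla S(\theta^i_k,x_k)+\nabla\KL(\theta^i_k)\Big].
\]
It involves no derivative of $s$, because Gaussian integration makes $H$ and $S$ smooth in $\theta$.

\paragraph{Bayes-by-Backprop SGD (B).} For this scheme and the next, $s(\cdot,x)$ belongs to $W^{1,1}_{\rm loc}(\R^d)$ and we fix a jointly Borel version $\nabla_ws$ of its weak gradient. We define
\[
\nabla\phi(\theta,z,x)=\big(\nabla_ws(\Psi_\theta(z),x),\ g'(\rho)\,z\cdot\nabla_ws(\Psi_\theta(z),x)\big).
\]
Given vectors $\sZ^i_k\sim\gamma$, the update is
\[
\theta^i_{k+1}=\theta^i_k-\frac\kappa N\Big[\Big(\frac1N\sum_{j=1}^N\phi(\theta^j_k,\sZ^j_k,x_k)-y_k\Big)\nabla\phi(\theta^i_k,\sZ^i_k,x_k)+\nabla\KL(\theta^i_k)\Big].
\]

\paragraph{Minimal VI SGD (M).} All neurons now use $\sZ_k^1$ and $\sZ_k^2$:
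\[
\theta^i_{k+1}=\theta^i_k-\frac\kappa N\Big[\Big(\frac1N\sum_{j=1}^N\phi(\theta^j_k,\sZ^1_k,x_k)-y_k\Big)\nabla\phi(\theta^i_k,\sZ^2_k,x_k)+\nabla\KL(\theta^i_k)\Big].
\]
Sampled weights have a density, so almost surely the iterates do not depend on the version of $\nabla_ws$.

\subsection{Assumptions and mean-field limit}

The following two assumptions are in force throughout.
\begin{enumerate}
\item[\textbf{A1}.] The variables $\theta^i_0\sim\mu_0$, $(x_k,y_k)\sim\pi$ and $\sZ^i_k\sim\gamma$, for $i\ge1$ and $k\ge0$, are independent. The support of $\mu_0$ is compact.
\item[\textbf{A2}.] There is $a:\mathsf X\to[1,\infty)$ such that $A(x,y):=a(x)+|y|$ belongs to $L^4(\pi)$ and, for all $w,w',x$,
\[
|s(0,x)|\le a(x),\qquad|s(w,x)-s(w',x)|\le a(x)\big(1+(1+|w|+|w'|)|w-w'|\big).
\]
\end{enumerate}
Assumption \textbf{A2} only restricts growth: every bounded Borel function satisfies the two inequalities. For BbB and MiVI we add one of the following, in which $\varpi=e^{-\lambda|w|}\di w\,\pi(\di x,\di y)$ for some $\lambda>0$.
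\begin{enumerate}
\item[\textbf{A3}.] $A\,\nabla_ws\in L^2(\varpi)$.
\item[\textbf{A3$'$}.] $|s(w,x)|\le a(x)$ for all $w,x$, and $t^{3/2}\,\varpi(A|\nabla_ws|>t)\to0$ as $t\to\infty$.
\end{enumerate}

For a compactly supported probability measure $\mu$, the mean-field drift is
\begin{gather*}
b(\theta,\mu)=b^\circ(\theta)+\langle K(\theta,\cdot),\mu\rangle,\qquad\text{where}\\
b^\circ(\theta)=\kappa\int y\nabla H(\theta,x)\,\di\pi-\kappa\nabla\KL(\theta),\qquad K(\theta,\theta')=-\kappa\int\nabla H(\theta,x)H(\theta',x)\,\di\pi .
\end{gather*}

\begin{proposition}\label{pr.flow}
Assume {\rm\textbf{A1}} and {\rm\textbf{A2}}. There is a unique smooth family $(X_t)_{t\ge0}$ of diffeomorphisms of $\R^D$ such that
\[
X_0={\rm id},\qquad\partial_tX_t=b_t\circ X_t,\qquad\text{where }b_t=b(\cdot,\bar\mu_t)\text{ and }\bar\mu_t=X_t\#\mu_0 .
\]
Set $\mathscr L_tf=b_t\cdot\nabla f+\mathscr K_tf$, with $\mathscr K_tf(\theta)=\int\nabla f(\theta')\cdot K(\theta',\theta)\,\bar\mu_t(\di\theta')$. For $t>0$ and $f\in\mathcal C^\infty(\R^D)$, the backward equation
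\begin{equation}\label{eq.back}
\partial_uf_u+\mathscr L_uf_u=0\quad(0\le u\le t),\qquad f_t=f,
\end{equation}
has a unique smooth solution.
\end{proposition}

Under the assumptions of \cite{colt}, $\bar\mu$ is the limit found there, since it solves the same evolution equation. We write $r_t(x,y)=\langle H(\cdot,x),\bar\mu_t\rangle-y$ for its residual.

\section{Main results: Central Limit Theorems}\label{sec.main}

For an integer $J\ge0$ and $j\ge0$, let $\cH^{J,j}$ be the completion of $\mathcal C_c^\infty(\R^D)$ for the norm given by $\|f\|^2=\sum_{|\alpha|\le J}\int|\partial^\alpha f|^2(1+|\theta|^{2j})^{-1}\di\theta$, and let $\cH^{-J,j}$ be its dual. We write $\cH^{\pm J}$ when $j=0$; these are the usual Sobolev spaces. For each scheme $\bullet\in\{\sI,\sB,\sM\}$ define
\[
\mu^{N,\bullet}_t=\frac1N\sum_{i=1}^N\delta_{\theta^i_{\lfloor Nt\rfloor}},\qquad\eta^{N,\bullet}_t=\sqrt N(\mu_t^{N,\bullet}-\bar\mu_t).
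\]

\begin{definition}
A $\mathfrak G$-process is a continuous centered Gaussian process $\mathscr G$ in $\cH^{-J}$ with independent increments and $\mathscr G_0=0$. A solution of {\rm\textbf{(EqL)}} with data $(\eta_0,\mathscr G)$ is a continuous process $\eta$ in $\cH^{-J}$ such that almost surely, for all $t\ge0$, $\supp\eta_t\subset\supp\bar\mu_t$ and
\begin{equation}\tag{\textbf{EqL}}
\langle f,\eta_t\rangle=\langle f,\eta_0\rangle+\int_0^t\langle\mathscr L_uf,\eta_u\rangle\,\di u+\mathscr G_t[f]\qquad\text{for all }f\in\mathcal C_c^\infty(\R^D).
\end{equation}
\end{definition}

This is the limit equation of \cite{clt}. Put
\begin{align*}
\mathscr Q_t[f](x,y)&=r_t(x,y)\,\langle\nabla f\cdot\nabla H(\cdot,x),\bar\mu_t\rangle,\\
\mathscr Q^\sM_t[f](x,y,z^1,z^2)&=\langle\phi(\cdot,z^1,x)-y,\bar\mu_t\rangle\,\langle\nabla f\cdot\nabla\phi(\cdot,z^2,x),\bar\mu_t\rangle .
\end{align*}
Let $\eta_0$ be a centered Gaussian variable with $\Var\langle f,\eta_0\rangle=\Var_{\mu_0}f$. Let $\mathscr G$ and, under \textbf{A3}, $\mathscr G'$ be $\mathfrak G$-processes with
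\[
\Var\mathscr G_t[f]=\kappa^2\int_0^t\Var_\pi\mathscr Q_u[f]\,\di u,\qquad\Var\mathscr G'_t[f]=\kappa^2\int_0^t\!\!\int\Var_{\gamma\otimes\gamma}\mathscr Q^\sM_u[f]\,\di\pi\,\di u .
\]
We take $\eta_0$, $\mathscr G$ and $\mathscr G'$ independent. Their existence is part of the next statement.

\begin{theorem}\label{th.clt}
Assume {\rm\textbf{A1}} and {\rm\textbf{A2}}. Let $J>\frac D2+1$ be an integer and $j\ge0$.
\begin{enumerate}
\item Equation {\rm\textbf{(EqL)}} has a pathwise unique solution $\eta$ with data $(\eta_0,\mathscr G)$, and $\eta^{N,\sI}$ converges in law to $\eta$ in $\mathcal D(\R_+,\cH^{-J,j})$.
\item Under {\rm\textbf{A3}}, there is a pathwise unique solution $\eta'$ with data $(0,\mathscr G')$, and
\[
(\eta^{N,\sI},\eta^{N,\sB},\eta^{N,\sM})\longrightarrow(\eta,\ \eta,\ \eta+\eta')\quad\text{in law in }\mathcal D(\R_+,(\cH^{-J,j})^3).
\]
\item Under {\rm\textbf{A3$'$}} and if $J>\frac D2+2$, $(\eta^{N,\sI},\eta^{N,\sB})$ converges in law to $(\eta,\eta)$ in $\mathcal D(\R_+,(\cH^{-J})^2)$.
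\end{enumerate}
The processes $\eta$ and $\eta'$ are independent, centered and Gaussian. For $f\in\mathcal C^\infty(\R^D)$ and $(f_u)$ solving \eqref{eq.back},
\begin{align}
\Var\langle f,\eta_t\rangle&=\Var_{\mu_0}f_0+\kappa^2\int_0^t\Var_\pi\mathscr Q_u[f_u]\,\di u,\label{eq.var}\\
\Var\langle f,\eta'_t\rangle&=\kappa^2\int_0^t\!\!\int\Var_{\gamma\otimes\gamma}\mathscr Q^\sM_u[f_u]\,\di\pi\,\di u.\label{eq.var2}
\end{align}
\end{theorem}

Item 2 answers the question raised after Theorem 2 of \cite{clt}: the asymptotic variance of MiVI exceeds that of BbB by exactly \eqref{eq.var2}. The integrand there is continuous in $u$ and $f_t=f$. So for $t>0$ the inequality is strict unless $\mathscr Q_t^\sM[f]$ is almost surely a function of $(x,y)$ alone. By Jensen's inequality, the whole MiVI limit trajectory also dominates the BbB one in the convex order.

\begin{remark}\rm
The assumptions of \cite{clt} imply \textbf{A1}--\textbf{A3}. That paper also allows other smooth reparametrizations $(\Psi,\gamma)$ of $q_\theta$. They give the same $H$ and $S$, and for smooth bounded $s$ the assertions on $\phi$ in Lemma~\ref{le.smooth}(i)--(ii) below hold with $\mathfrak b=1$, by dominated convergence. Items 1 and 2 use nothing else about $\phi$, so they cover that setting too.
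\end{remark}

\begin{remark}\rm
The condition $J>\frac D2+1$ is optimal. If $\mu_0=\delta_\theta$, the construction in Appendix~\ref{sec.lin} gives $\langle f,\eta_t\rangle=\nabla f(X_t(\theta))\cdot U$ for a Gaussian vector $U$. When $U\neq0$, this distribution lies in $\cH^{-J,j}$ only if $J>\frac D2+1$.
\end{remark}

\begin{remark}\label{re.test}\rm
In items 1 and 2, with probability tending to one, all neurons stay in a fixed compact set up to any given time. In item 3, all but $\op(\sqrt N)$ of them do (Lemma~\ref{le.apriori}). Hence $\langle f,\eta^{N,\bullet}\rangle$ converges for every smooth $f$ in items 1 and 2, and for every bounded smooth $f$ in item 3. In all cases this includes $f=H(\cdot,x)$, which gives the predictive mean at $x$.
\end{remark}

Our second result is a converse to items 2 and 3.

\begin{theorem}\label{th.nec}
Assume {\rm\textbf{A1}}, that $\pi$ has finite support, that $|s|\le1$, that $|y|\ge2$ $\pi$-a.s., and that $\nabla_ws\in L^1(\varpi)$. Let $\mathsf B$ be any ball of $\R^d$.
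\begin{enumerate}
\item If $\langle f,\eta_t^{N,\sB}\rangle$ converges in law to $\langle f,\eta_t\rangle$ for all $t>0$ and $f\in\mathcal C_c^\infty(\R^D)$, then $t^{3/2}\varpi(w\in\mathsf B,\,|\nabla_ws|>t)\to0$ as $t\to\infty$.
\item If $\mu_0$ is a Dirac mass and $(\langle f,\eta^{N,\sM}\rangle)_N$ is tight in $\mathcal D(\R_+,\R)$ for all $f\in\mathcal C_c^\infty(\R^D)$, then $\int_{w\in\mathsf B}|\nabla_ws|^2\,\di\varpi<\infty$.
\end{enumerate}
In particular, if $\nabla_ws$ is bounded outside a ball, the CLT for BbB is equivalent to {\rm\textbf{A3$'$}}, and the CLT for MiVI started from a Dirac mass is equivalent to {\rm\textbf{A3}}.
\end{theorem}

The hypothesis on the labels keeps the residual away from zero, so that a large value of $\nabla_ws$ produces a large step. The last result separates the two schemes that the CLT does not distinguish.

\begin{theorem}\label{th.second}
Assume {\rm\textbf{A1}}, {\rm\textbf{A2}} and {\rm\textbf{A3}}. Let $t>0$, $f\in\mathcal C^\infty(\R^D)$, and let $(f_u)$ solve \eqref{eq.back}. Then $N\langle f,\mu_t^{N,\sB}-\mu_t^{N,\sI}\rangle$ converges in law to $\mathcal N(\mathfrak m,\mathfrak s^2)$, where
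\begin{align*}
\mathfrak m&=\frac{\kappa^2}2\int_0^t\!\!\int r_u^2\,\big\langle\tr\big(\nabla^2f_u\Cov_\gamma(\nabla\phi)\big),\bar\mu_u\big\rangle\,\di\pi\,\di u,\\
\mathfrak s^2&=\kappa^2\int_0^t\!\!\int\Big\langle\Var_\gamma\big(r_u\nabla f_u\cdot\nabla\phi+\langle\nabla f_u\cdot\nabla H,\bar\mu_u\rangle\,\phi\big),\bar\mu_u\Big\rangle\,\di\pi\,\di u .
\end{align*}
Here $\Var_\gamma$ and the covariance matrix $\Cov_\gamma$ are taken in $z$, with $(\theta,x,y)$ fixed.
\end{theorem}

Let us outline the proof of Theorem~\ref{th.clt}. The drift of each scheme is a Gaussian integral, hence smooth, and we expand it around the mean-field trajectories. The noise is never differentiated. We only use that it depends continuously on $\theta$ in $L^p$, which is enough to replace it by a random walk $W^N$ independent of the initialization. We attach the displacement of each neuron to its \emph{initial} position. The linearized equation then has bounded coefficients in one Sobolev space, and we obtain $\eta^N=\Gamma(\eta_0^N,W^N)+\op(1)$ with the same bounded linear map $\Gamma$ for the three schemes.

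The exponent $3/2$ has a simple origin. BbB samples about $N^2$ gradients, and one of size $N$ moves a neuron by a distance of order one. The CLT tolerates $o(\sqrt N)$ such neurons, so the probability of such a gradient must be $o(N^{-3/2})$.

\section{Examples}\label{sec.ex}

\paragraph{ReLU networks.}
Let $s(w,x)=w_{\rm out}\,\sigma(w_{\rm in}\cdot x+w_{\rm bias})$ with $\sigma$ Lipschitz, for instance ReLU, leaky ReLU or $\tanh$. Then $|\nabla_ws|\le C(1+|x|)(1+|w|)$. So \textbf{A2} and \textbf{A3} hold with $a(x)=C(1+|x|)$ as soon as $\int(|x|^4+y^4)\,\di\pi<\infty$. Theorems~\ref{th.clt} and~\ref{th.second} apply to every such data distribution, with or without a density.

\paragraph{Activations with a cusp.}
For $\alpha\in(0,1)$ let $\sigma_\alpha(u)={\rm sign}(u)\min(|u|,1)^\alpha$ and $s(w,x)=\sigma_\alpha(w\cdot x)$. Take a finite data set with $x\ne0$ and $|y|\ge2$. For large $t$, the set $\{|\nabla_ws(\cdot,x)|>t\}$ is a slab of width proportional to $t^{-1/(1-\alpha)}$. Thus $\varpi(|\nabla_ws|>t)$ is of this order, and so is its restriction to the unit ball. Theorems~\ref{th.clt} and~\ref{th.nec} give:
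\begin{center}
\begin{tabular}{l|ccc}
CLT&$\alpha\le1/3$&$1/3<\alpha\le1/2$&$\alpha>1/2$\\\hline
Idealized&holds&holds&holds\\
BbB&fails&holds&holds\\
MiVI (Dirac initialization)&fails&fails&holds
\end{tabular}
\end{center}
In particular, BbB and the idealized scheme do not always have the same fluctuations, even though the BbB gradient is an unbiased estimator of the idealized one.

\section{Conclusion}

Gaussian weights smooth the mean-field dynamics, so the validity of the CLT is decided by the tails of the Monte Carlo gradients. Independent sampling across neurons tolerates heavier tails than shared sampling, and when the gradients are square integrable it is visible only at order $1/N$. Shared sampling adds an independent Gaussian term at order $N^{-1/2}$. We have not treated initial laws with unbounded support, nor unbounded activations whose gradient is not square integrable. We also do not know whether \textbf{A3} can be weakened for MiVI when $\mu_0$ has a density.

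\appendix

\section{Central Limit Theorem: proof of Theorem \ref{th.clt}}

Constants $C,c>0$ may change from line to line and do not depend on $N$, on the neuron or on the step. Let $\cF_k$ be generated by the initial parameters and by the data and Gaussian vectors of the steps $l<k$. The symbol $\E_k$ denotes integration over $(\sZ_k^i)_i$ only. We set $\mathfrak b(z)=(1+|z|)^2$, and $B_R$ is the closed centered ball of radius $R$ in $\R^D$. For martingale differences $d_k$ in a Hilbert space and $1<p\le2$, Burkholder's inequality (see \cite{Pis}) gives
\begin{equation}\label{eq.burk}
\E\max_{l\le n}\Big\|\sum_{k\le l}d_k\Big\|^p\le C_p\sum_{k\le n}\E\|d_k\|^p .
\end{equation}

\subsection{Gaussian smoothing and the mean-field flow}

\begin{lemma}\label{le.smooth}
Assume {\rm\textbf{A2}} and let $\Theta\subset\R^D$ be compact.
\begin{enumerate}
\item[(i)] $H$ and $S$ are smooth in $\theta$. On $\Theta$ we have $|\partial^\alpha H|\le C_\alpha a$, $|\partial^\alpha S|\le C_\alpha a^2$ and $|\phi|\le Ca\mathfrak b$. The map $\theta\mapsto\phi(\theta,\cdot,\cdot)$ is continuous in $L^1(\gamma\otimes\pi)$. With $\ell(\theta)=1+|\theta|+1/g(\rho)$, we have on all of $\R^D$
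\begin{equation}\label{eq.ell}
|\nabla_mH|\le Ca\,\ell,\qquad|\partial_\rho H|\le Ca\,g'(\rho)\,\ell .
\end{equation}
\item[(ii)] If $A\nabla_ws\in L^p(\varpi)$ with $1\le p<\infty$, then $\theta\mapsto A\mathfrak b\nabla\phi(\theta,\cdot,\cdot)$ is continuous in $L^p(\gamma\otimes\pi)$. Moreover, for $\pi$-a.e.\ $x$ and all $\theta$,
\begin{equation}\label{eq.unb}
\langle\nabla\phi(\theta,\cdot,x),\gamma\rangle=\nabla H(\theta,x),\qquad\Cov_\gamma(\phi,\nabla\phi)(\theta,x)=\tfrac12\nabla S(\theta,x).
\end{equation}
\item[(iii)] Under {\rm\textbf{A3$'$}}, item (ii) applies for every $p<3/2$, and $\sup_{\theta\in\Theta}(\gamma\otimes\pi)(A|\nabla\phi|>t)=o(t^{-3/2})$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \textbf{A2}, $|s(w,x)|\le2a(x)(1+|w|)^2$. For every $\lambda'>0$ and every multi-index $\alpha$,
\begin{equation}\label{eq.q}
\sup_{\theta\in\Theta}|\partial_\theta^\alpha q_\theta(w)|\le Ce^{-\lambda'|w|}.
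\end{equation}
Smoothness and the local bounds follow. Differentiating $q_\theta$ gives, with $\sZ\sim\gamma$ and $g=g(\rho)$,
\begin{equation}\label{eq.score}
\nabla_mH=\frac1g\E[s(m+g\sZ,x)\sZ],\qquad\partial_\rho H=\frac{g'}g\E[s(m+g\sZ,x)(|\sZ|^2-d)].
\end{equation}
We may subtract $s(m,x)$ from $s(m+g\sZ,x)$ in both formulas. Since $g\le1+|\rho|$, the difference is at most $Ca\,\mathfrak b(\sZ)\,g\ell$ in absolute value. This proves \eqref{eq.ell}.

Consider the operators $T_\theta h(z,x,y)=(1+|z|)^3h(\Psi_\theta(z),x,y)$. By \eqref{eq.q} they are bounded from $L^p(\varpi)$ to $L^p(\gamma\otimes\pi)$, locally uniformly in $\theta$. The map $\theta\mapsto T_\theta h$ is continuous when $h$ is bounded and continuous, hence for all $h\in L^p(\varpi)$ by density. The choices $h=s$ and $h=A\nabla_ws$ give the two continuity statements.

In (ii), for $\pi$-a.e.\ $x$ the function $\nabla_ws(\cdot,x)$ is integrable against $e^{-\lambda|w|}$. We may therefore integrate by parts in \eqref{eq.score}, which gives the first identity in \eqref{eq.unb}. Since $s(\cdot,x)$ is locally bounded, $s^2$ has weak gradient $2s\nabla_ws$. The same argument applied to $s^2$ gives the second identity.

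The first claim of (iii) holds because $\varpi$ is finite. Write $\varpi(A|\nabla_ws|>t)=\epsilon(t)t^{-3/2}$, where $\epsilon$ is bounded and tends to $0$ at infinity. On $\Theta$ we have $|\nabla\phi|\le C(1+|w|)|\nabla_ws(w,x)|$ with $w=\Psi_\theta(z)$. Splitting into the shells $n-1\le|w|<n$ and using \eqref{eq.q} with $\lambda'=\lambda+1$,
\[
t^{3/2}(\gamma\otimes\pi)(A|\nabla\phi|>t)\le C\sum_{n\ge1}e^{-n}n^{3/2}\epsilon\Big(\frac t{Cn}\Big)\longrightarrow0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr.flow}]
The functions $b^\circ$ and $K$ are smooth. Restricted to $\supp\mu_0$, the equation for $X$ is an ordinary differential equation in $\mathcal C(\supp\mu_0,\R^D)$ whose vector field is Lipschitz on bounded sets. It has a unique maximal solution, along which
\[
\frac{\di}{\di t}\Big(\frac12\int r_t^2\,\di\pi+\langle\KL,\bar\mu_t\rangle\Big)=-\frac1\kappa\langle|b_t|^2,\bar\mu_t\rangle\le0 .
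\]
So $r_t$ is bounded in $L^2(\pi)$. Now $b_t=-\kappa\int r_t\nabla H\,\di\pi-\kappa\nabla\KL$, and $\KL$ satisfies \eqref{eq.ell} with $a=1$. Along any integral curve of $b_t$ we thus have $|\dot m|\le C\ell$ and $|\dot\rho|\le Cg'\ell$. Since $g'\le\min(1,g)$, it follows that $|\frac{\di}{\di t}(1/g)|\le C(g'/g)^2\ell\le C\ell$, and so $|\dot\ell|\le C\ell$. No integral curve explodes, forward or backward in time. The solution is therefore global, and $b_t$ generates diffeomorphisms of $\R^D$. Smoothness in $(t,\theta)$ follows by induction from the equation.

Equation \eqref{eq.back} is equivalent to
\begin{equation}\label{eq.duh}
f_u\circ X_u=f\circ X_t+\int_u^t(\mathscr K_vf_v)\circ X_v\,\di v .
\end{equation}
The smooth function $\mathscr K_vf_v$ depends only on the restriction of $\nabla(f_v\circ X_v)$ to $\supp\mu_0$. Taking gradients in \eqref{eq.duh} gives a linear differential equation with bounded coefficients for this restriction in $\mathcal C(\supp\mu_0,\R^D)$. It has a unique solution, and \eqref{eq.duh} then defines $f_u$ everywhere.
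\end{proof}

\subsection{Localization and a priori estimates}

Fix $T>0$ and $R$ such that $\supp\bar\mu_t\subset B_R$ for $t\le T$. Let $\chi\in\mathcal C_c^\infty(\R^D,[0,1])$ equal $1$ on $B_{R+1}$. In the rest of this appendix and in Appendix~\ref{sec.second}, we replace $b^\circ(\theta)$ by $\chi(\theta)b^\circ(\theta)$ and $K(\theta,\theta')$ by $\chi(\theta)\chi(\theta')K(\theta,\theta')$, without changing notation. For $t\le T$, this changes neither $\bar\mu_t$, nor $X_t$ near $\supp\mu_0$, nor, by \eqref{eq.duh}, $f_u$ near $\supp\bar\mu_u$. The coefficients are now in $\mathcal C_c^\infty$, and $X_t$ is the identity outside a compact set.

Put $F=\chi\phi$, $G=\chi\nabla\phi$, $\bar F=\chi H$ and $\bar G=\chi\nabla H$. Define auxiliary particles by $\vartheta^i_0=\theta^i_0$ and
\[
\vartheta^i_{k+1}=\vartheta^i_k+\frac1NV^i_k,\qquad V^i_k=v^i_k-\kappa(\chi\nabla\KL)(\vartheta^i_k)+e^i_k,\qquad\nu_k=\frac1N\sum_i\delta_{\vartheta^i_k},
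\]
where, depending on the scheme,
\[
\begin{array}{lll}
(\sI)&\mathsf r_k=\langle\bar F(\cdot,x_k),\nu_k\rangle-y_k,&v^i_k=-\kappa\,\mathsf r_k\,\bar G(\vartheta^i_k,x_k),\\[2pt]
(\sB)&\mathsf r_k=\frac1N\sum_jF(\vartheta^j_k,\sZ^j_k,x_k)-y_k,&v^i_k=-\kappa\,\mathsf r_k\,G(\vartheta^i_k,\sZ^i_k,x_k),\\[2pt]
(\sM)&\mathsf r_k=\langle F(\cdot,\sZ^1_k,x_k),\nu_k\rangle-y_k,&v^i_k=-\kappa\,\mathsf r_k\,G(\vartheta^i_k,\sZ^2_k,x_k).
\end{array}
\]
We distinguish two cases.
\begin{itemize}
\item The \emph{square integrable case} consists of scheme I, with $e^i_k=-\frac\kappa{2N}(\chi^2\nabla S)(\vartheta^i_k,x_k)$, and of schemes B and M under \textbf{A3}, with $e^i_k=0$.
\item The \emph{heavy-tailed case} is scheme B under \textbf{A3$'$}, with $e^i_k=-\kappa(\mathsf r^{\rm true}_k-\mathsf r_k)G(\vartheta^i_k,\sZ^i_k,x_k)$. Here $\mathsf r_k^{\rm true}=\frac1N\sum_j\phi(\theta^j_k,\sZ^j_k,x_k)-y_k$ is the residual of the original algorithm.
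\end{itemize}
For $k,n\le NT$ set
\[
X^i_k=X_{k/N}(\theta^i_0),\quad\Delta^i_k=\vartheta^i_k-X^i_k,\quad\Delta^{i,*}_n=\max_{k\le n}|\Delta^i_k|,\quad\mathsf d_n=\frac1N\#\{i:\Delta^{i,*}_n>1\},
\]
and $\Delta^{i,*}=\Delta^{i,*}_{\lfloor NT\rfloor}$. An induction on $k$ relates the two systems. In the square integrable case, they coincide up to step $n$ if $\mathsf d_n=0$. In the heavy-tailed case, each neuron with $\Delta^{i,*}_n\le1$ satisfies $\vartheta^i_k=\theta^i_k\in B_{R+1}$ for $k\le n$, whatever the others do. Since $|s|\le a$ in that case,
\begin{equation}\label{eq.e}
|\mathsf r_k^{\rm true}-\mathsf r_k|\le2a(x_k)\,\mathsf d_k,\qquad\text{and so}\qquad\E|e^i_k|\le C\,\E\mathsf d_k .
\end{equation}
In the square integrable case, $|e^i_k|\le Ca(x_k)^2/N$.

Let $\psi(u)=\sqrt{1+u^2}-1$ for $u\ge0$. This function is increasing, convex, $1$-Lipschitz and comparable to $\min(u,u^2)$. It satisfies $\psi(Cu)\le C^2\psi(u)$ for $C\ge1$.

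\begin{lemma}\label{le.apriori}
In the square integrable case, the family $(|v^i_k|^2)_{N,i,k}$ is uniformly integrable, $\E(\Delta^{i,*})^2\le C/N$, and $\PP(\max_i\Delta^{i,*}>1)\to0$. In the heavy-tailed case, $\E\psi(\Delta^{i,*})$ and $\E\mathsf d_{\lfloor NT\rfloor}$ are $o(N^{-1/2})$.
\end{lemma}

\begin{proof}
\textbf{Step 1.} We first derive a pathwise bound. By \eqref{eq.unb},
\[
\E[v^i_k|\cF_k]-\kappa(\chi\nabla\KL)(\vartheta^i_k)=b(\vartheta^i_k,\nu_k)+O(1/N).
\]
The error is present only for scheme B. It comes from the term $j=i$ of $\mathsf r_k$, and is uniform because $A\mathfrak bG(\theta,\cdot,\cdot)$ is bounded in $L^1$. Also $X^i_{k+1}-X^i_k=\frac1Nb_{k/N}(X^i_k)+O(N^{-2})$. With $\xi^i_k=v^i_k-\E[v^i_k|\cF_k]$ and $M^i_n=\frac1N\sum_{k<n}\xi^i_k$, we get
\begin{equation}\label{eq.Delta}
\Delta^i_n=\frac1N\sum_{k<n}\big[b(\vartheta^i_k,\nu_k)-b_{k/N}(X^i_k)+e^i_k\big]+M^i_n+O(1/N).
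\end{equation}
Let $\varepsilon_N=\|\mu^N_0-\mu_0\|_{\cH^{-J+1}}$. Dirac masses are bounded in this Hilbert space because $J-1>D/2$. Hence $\varepsilon_N\le C$ and $\E\varepsilon_N^2\le C/N$. Moreover,
\[
|b(\vartheta^i_k,\nu_k)-b_{k/N}(X^i_k)|\le C\Big(|\Delta^i_k|+\frac1N\sum_j|\Delta^j_k|+\varepsilon_N\Big).
\]
We apply Gronwall's lemma first to the average over $i$, and then to each $i$. This yields
\begin{equation}\label{eq.path}
\Delta^{i,*}_n\le C\Big(\mathcal E^i_n+\frac1N\sum_j\mathcal E^j_n\Big),\qquad\mathcal E^i_n:=\max_{k\le n}|M^i_k|+\frac1N\sum_{k<n}|e^i_k|+\varepsilon_N+\frac1N .
\end{equation}

\textbf{Step 2.} Consider the square integrable case. For scheme I, $|v^i_k|\le CA(x_k,y_k)^2$, which is in $L^2$. For the other schemes, let $\sZ,\sZ'\sim\gamma$ be independent. By Lemma~\ref{le.smooth}(ii), the variables $A\mathfrak b(\sZ)G(\theta,\sZ,x)$ and $A\mathfrak b(\sZ')G(\theta,\sZ,x)$, $\theta\in\R^D$, form a compact subset of $L^2$. Given $\cF_k$, $|v^i_k|^2$ is at most a constant times an average of squares of variables with these laws. Uniform integrability follows.

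Doob's inequality now gives $\E(\mathcal E^i_n)^2\le C/N$, whence the moment bound. Next split $M^i$ into the martingales built from $v^i_k\mathbf 1_{|v^i_k|\le N^{1/4}}$ and from $v^i_k\mathbf 1_{|v^i_k|>N^{1/4}}$. Azuma's inequality for the first and Doob's for the second give, for each $\epsilon>0$,
\[
\PP\Big(\max_{k\le NT}|M^i_k|>\epsilon\Big)\le Ce^{-c\epsilon^2\sqrt N}+\frac C{N\epsilon^2}\max_k\E\big[|v^i_k|^2\mathbf 1_{|v^i_k|>N^{1/4}}\big]=o(1/N).
\]
By a union bound, $\max_i\mathcal E^i_{\lfloor NT\rfloor}\to0$ in probability, and \eqref{eq.path} concludes.

\textbf{Step 3.} In the heavy-tailed case $|\mathsf r_k|\le A(x_k,y_k)$. By Lemma~\ref{le.smooth}(iii), $\PP(|v^i_k|>t)=o(t^{-3/2})$ uniformly in $N,i,k$. Integrating this tail,
\[
\E\big[|v^i_k|^2\mathbf 1_{|v^i_k|\le N}\big]=o(N^{1/2}),\qquad\E\big[|v^i_k|\mathbf 1_{|v^i_k|>N}\big]=o(N^{-1/2}).
\]
Split $M^i$ at level $N$. Bound the first part in $L^2$ by Doob's inequality and the second in $L^1$ by the triangle inequality. Since $\psi(u+u')\le u^2+u'$, we obtain $\E\psi(\max_{k\le NT}|M^i_k|)=o(N^{-1/2})$. The neurons are exchangeable, so $\E\mathsf d_k\le C\E\psi(\Delta_k^{i,*})$. By \eqref{eq.path}, the properties of $\psi$ and \eqref{eq.e},
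\[
\E\psi(\Delta^{i,*}_n)\le C\,\E\psi(\mathcal E^i_n)\le o(N^{-1/2})+\frac CN\sum_{k<n}\E\psi(\Delta^{i,*}_k),
\]
uniformly in $n\le NT$. Gronwall's lemma ends the proof.
\end{proof}

\subsection{Convergence of the martingale term}

Let $\cV=(\cH^{-J+1})^D$. A finite $\R^D$-valued measure belongs to $\cV$, with norm at most a constant times its total variation. Write $\omega=(x,y,z^1,z^2)$, $\Pi=\pi\otimes\gamma\otimes\gamma$ and $\omega_k=(x_k,y_k,\sZ^1_k,\sZ^2_k)$. For $\theta\in\supp\mu_0$ define
\begin{align*}
\bar v^\sI_t(\theta,\omega)=\bar v^\sB_t(\theta,\omega)&=-\kappa\,r_t(x,y)\,\nabla H(X_t(\theta),x),\\
\bar v^\sM_t(\theta,\omega)&=-\kappa\,\langle\phi(\cdot,z^1,x)-y,\bar\mu_t\rangle\,\nabla\phi(X_t(\theta),z^2,x).
\end{align*}
We drop the superscript when the scheme is fixed. By Lemma~\ref{le.smooth}, $(t,\theta)\mapsto\bar v_t(\theta,\cdot)$ is continuous in probability. Its squares are uniformly integrable for $t\le T$, as in Step 2 above, so it is continuous in $L^2(\Pi)$. Hence
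\[
\zeta_t(\omega)=\Big(\bar v_t(\cdot,\omega)-\int\bar v_t(\cdot,\omega')\,\Pi(\di\omega')\Big)\mu_0
\]
is a continuous function of $t$ with values in $L^2(\Pi;\cV)$. Define the $\cV$-valued martingales
\[
\mathbf M^N_t=\frac1{\sqrt N}\sum_iM^i_{\lfloor Nt\rfloor}\,\delta_{\theta^i_0},\qquad W^N_t=\frac1{\sqrt N}\sum_{k<\lfloor Nt\rfloor}\zeta_{k/N}(\omega_k).
\]
The process $W^N$ is independent of the initial parameters, and $W^{N,\sI}=W^{N,\sB}$.

\begin{lemma}\label{le.mart}
In both cases, $\sup_{t\le T}\|\mathbf M^N_t-W^N_t\|_\cV\to0$ in probability.
\end{lemma}

\begin{proof}
Let $\tilde v^i_k=v^i_k$ for schemes I and M, and $\tilde v^i_k=-\kappa\,\mathsf r_k\bar G(\vartheta^i_k,x_k)$ for scheme B.

\textbf{Step 1.} We show that $v$ may be replaced by $\tilde v$ in $\mathbf M^N$. For scheme B we have $\frac1N\sum_i(v^i_k-\tilde v^i_k)\delta_{\theta^i_0}=-\kappa\,\mathsf r_k\Xi_k$, where
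\[
\Xi_k=\frac1N\sum_i\big(G(\vartheta^i_k,\sZ^i_k,x_k)-\bar G(\vartheta^i_k,x_k)\big)\delta_{\theta^i_0}.
\]
Under $\E_k$ the summands are independent and centered. By \eqref{eq.burk} and Lemma~\ref{le.smooth}(ii), both with $p=7/5$, we get $\E[A(x_k,y_k)^{7/5}\|\Xi_k\|^{7/5}]\le CN^{-2/5}$. Also $\E_k|\mathsf r_k|^{28}\le CA(x_k,y_k)^{28}$. As $\frac34=\frac57+\frac1{28}$, H\"older's inequality for $\E_k$ followed by Jensen's inequality gives
\[
\E\|\mathsf r_k\Xi_k\|^{4/3}\le C\big(N^{-2/5}\big)^{20/21}=CN^{-8/21}.
\]
By \eqref{eq.burk} with $p=4/3$,
\[
\E\max_{n\le NT}\Big\|\frac1{\sqrt N}\sum_{k<n}\big(\mathsf r_k\Xi_k-\E[\mathsf r_k\Xi_k|\cF_k]\big)\Big\|^{4/3}\le CN^{-\frac23+1-\frac8{21}}=CN^{-1/21}.
\]

\textbf{Step 2.} We claim that
\begin{equation}\label{eq.freeze}
\max_{i\le N,\ k\le NT}\E\big|\tilde v^i_k-\bar v_{k/N}(\theta^i_0,\omega_k)\big|^2\longrightarrow0 .
\end{equation}
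The functions $F,G,\bar F,\bar G$ are bounded and uniformly continuous in $\theta$ with values in $L^1(\gamma\otimes\pi)$. The variables drawn at step $k$ are independent of $\cF_k$, and $\Delta^{i,*}\to0$ in probability. So replacing $\vartheta^j_k$ by $X^j_k$ in any of these functions costs $o(1)$ in $L^1$, uniformly in $j$ and $k$.

After this replacement, $\mathsf r_k+y_k$ is an average of $N$ variables which are i.i.d.\ given $x_k$ (schemes I and B) or given $(x_k,\sZ^1_k)$ (scheme M). It is therefore within $CN^{-1/2}$ in $L^2$ of its conditional mean. Thus each of the two factors of $\tilde v^i_k$ differs from the corresponding factor of $\bar v_{k/N}(\theta^i_0,\omega_k)$ by $o(1)$ in $L^1$. The factors are bounded in $L^1$, so the difference of the products tends to $0$ in probability, uniformly in $i$ and $k$. The squares of both products are uniformly integrable; for scheme B, use $|\tilde v^i_k|\le CA(x_k,y_k)^2\frac1N\sum_j\mathfrak b(\sZ^j_k)$. This proves \eqref{eq.freeze}.

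\textbf{Step 3.} Put $Y_k=\frac1N\sum_i\tilde v^i_k\delta_{\theta^i_0}-\bar v_{k/N}(\cdot,\omega_k)\mu_0$. Given $\omega_k$, the variables $\bar v_{k/N}(\theta^i_0,\omega_k)\delta_{\theta^i_0}$ are i.i.d.\ in $\cV$ with mean $\bar v_{k/N}(\cdot,\omega_k)\mu_0$. With \eqref{eq.freeze}, this gives $\max_k\E\|Y_k\|^2\le o(1)+C/N$. By Step 1, up to $\op(1)$, $\mathbf M^N_t-W^N_t$ equals $N^{-1/2}\sum_{k<\lfloor Nt\rfloor}(Y_k-\E[Y_k|\cF_k])$. Doob's inequality concludes.
\end{proof}

Let $\mathscr W$ be a Gaussian white noise with intensity $\di t\otimes\Pi$, independent of $\eta_0$. Define the continuous $\cV$-valued Gaussian martingales
\[
W_t=\int_0^t\!\!\int\zeta^\sI_u(\omega)\,\mathscr W(\di u,\di\omega),\qquad W'_t=\int_0^t\!\!\int(\zeta^\sM_u-\zeta^\sI_u)(\omega)\,\mathscr W(\di u,\di\omega),
\]
the second one under \textbf{A3}.

\begin{lemma}\label{le.donsker}
The pair $(\eta^N_0,W^{N,\sI})$ converges in law to $(\eta_0,W)$ in $\cH^{-J}\times\mathcal D([0,T],\cV)$. Under {\rm\textbf{A3}}, $(\eta^N_0,W^{N,\sI},W^{N,\sM})$ converges in law to $(\eta_0,W,W+W')$, and $\eta_0,W,W'$ are independent.
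\end{lemma}

\begin{proof}
The convergence of $\eta^N_0$ is the CLT for bounded i.i.d.\ variables in a Hilbert space, and $\eta_0^N$ is independent of the random walks. Approximate $t\mapsto(\zeta^\sI_t,\zeta^\sM_t)$ in $L^2(\Pi)$, uniformly on $[0,T]$, by centered step functions of $t$ with values in a finite-dimensional subspace of $\cV^2$. For such functions the convergence is Donsker's theorem. By Doob's inequality, the approximation error is small in $L^2$ for the supremum norm, both for the walks (uniformly in $N$) and for the Wiener integrals. Theorem 3.2 of \cite{Bil} gives the convergence. Without \textbf{A3}, omit $\zeta^\sM$.

By \eqref{eq.unb} and the independence of $z^1$ and $z^2$, $\zeta^\sI_u$ is the conditional expectation of $\zeta^\sM_u$ given $(x,y)$. So the jointly Gaussian processes $W$ and $W'$ are uncorrelated, hence independent.
\end{proof}

\subsection{Linearization and proof of Theorem \ref{th.clt}}\label{sec.lin}

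For $\varphi\in\cH^{-J}$ and $U\in\cV$, define $P_t(\varphi,U)\in\cH^{-J}$ by
\[
\langle f,P_t(\varphi,U)\rangle=\langle f\circ X_t,\varphi\rangle+\langle(\nabla f)\circ X_t,U\rangle .
\]
The operators $P_t$ are bounded uniformly in $t\le T$. They are strongly continuous in $t$, since this holds on the dense set of smooth compactly supported $(\varphi,U)$. For a probability measure $\mu$, set
\[
\mathbf L^\mu_t(\varphi,U)=\big((\nabla b_t)\circ X_t\big)U+h\mu,\qquad\text{where }h(\theta)=\langle K(X_t(\theta),\cdot),P_t(\varphi,U)\rangle
\]
and $\nabla b_t$ is the Jacobian matrix. Every derivative of $h$ in $(t,\theta)$ is bounded by $C(\|\varphi\|+\|U\|)$. Therefore $\mathbf L^\mu_t:\cH^{-J}\times\cV\to\cV$ is bounded and Lipschitz in $t$ for the operator norm, uniformly in $\mu$, and
\begin{equation}\label{eq.LN}
\|\mathbf L_t^{\mu^N_0}-\mathbf L^{\mu_0}_t\|\le C\varepsilon_N .
\end{equation}
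Given $\varphi$ and a c\`adl\`ag path $\mathsf w$ in $\cV$, let $U$ be the unique solution of
\begin{equation}\label{eq.U}
U_t=\int_0^t\mathbf L^{\mu_0}_u(\varphi,U_u)\,\di u+\mathsf w_t,\qquad\text{and set}\quad\Gamma(\varphi,\mathsf w)_t=P_t(\varphi,U_t).
\end{equation}
By Gronwall's lemma, the linear map $\Gamma$ is bounded for the supremum norms. It is thus continuous for the Skorokhod topology at each point where $\mathsf w$ is continuous, and its value there is a continuous path.

\begin{proposition}\label{pr.lin}
In the square integrable case, and in the heavy-tailed case if $J>\frac D2+2$,
\[
\sup_{t\le T}\big\|\eta^N_t-\Gamma(\eta^N_0,W^N)_t\big\|_{\cH^{-J}}\longrightarrow0\quad\text{in probability}.
\]
\end{proposition}

\begin{proof}
Let $U^N_t=N^{-1/2}\sum_i\Delta^i_{\lfloor Nt\rfloor}\delta_{\theta^i_0}$. The first and second derivatives of $b^\circ$ and $K$ are bounded. Taylor's formula therefore gives, with $u=k/N$,
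\begin{align*}
b(\vartheta^i_k,\nu_k)-b_u(X^i_k)={}&\nabla b_u(X^i_k)\Delta^i_k+\frac1{\sqrt N}\big\langle K(X^i_k,\cdot),P_u(\eta^N_0,U^N_u)\big\rangle\\
&+O\Big(\psi(|\Delta^i_k|)+\frac1N\sum_j\psi(|\Delta^j_k|)+\varepsilon_N|\Delta^i_k|\Big).
\end{align*}
The last error arises when $\nabla b(\cdot,X_u\#\mu^N_0)$ is replaced by $\nabla b_u$. As $\varepsilon_N\le C$, it is at most $C(\varepsilon_N^2+\psi(|\Delta^i_k|))$.

Insert this expansion in \eqref{eq.Delta}, multiply by $N^{-1/2}\delta_{\theta^i_0}$ and sum over $i$. By Lemma~\ref{le.apriori} and the bounds on $e^i_k$, the quantities $\E\psi(\Delta^{i,*})$, $\E\varepsilon_N^2$ and $\max_k\E|e^i_k|$ are all $o(N^{-1/2})$. With Lemma~\ref{le.mart} we obtain, uniformly in $t\le T$,
\[
U^N_t=\frac1N\sum_{k<\lfloor Nt\rfloor}\mathbf L^{\mu^N_0}_{k/N}(\eta^N_0,U^N_{k/N})+W^N_t+\op(1).
\]
Gronwall's lemma shows that $\sup_t\|U^N_t\|=\Op(1)$. By \eqref{eq.LN} and the Lipschitz continuity in time, the sum equals $\int_0^t\mathbf L_u^{\mu_0}(\eta^N_0,U^N_u)\,\di u+\op(1)$. A second application of Gronwall's lemma gives $P_t(\eta^N_0,U^N_t)=\Gamma(\eta^N_0,W^N)_t+\op(1)$ uniformly in $t$.

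It remains to compare $P_t(\eta^N_0,U^N_t)$ with $\eta^N_t$. For $\|f\|_{\cH^J}\le1$,
\[
\sqrt N\langle f,\nu_{\lfloor Nt\rfloor}-\bar\mu_t\rangle=\langle f\circ X_t,\eta^N_0\rangle+\frac1{\sqrt N}\sum_i\big[f(\vartheta^i_{\lfloor Nt\rfloor})-f(X_t(\theta^i_0))\big],
\]
and $\vartheta^i_{\lfloor Nt\rfloor}-X_t(\theta^i_0)=\Delta^i_{\lfloor Nt\rfloor}+O(1/N)$. Since $J$ is an integer, $J\ge\frac D2+\frac32$, so $\nabla f$ is bounded and $\frac12$-H\"older by the Sobolev embedding. The right-hand side is therefore
\[
\langle f,P_t(\eta^N_0,U^N_t)\rangle+O\Big(\frac1{\sqrt N}+\frac1{\sqrt N}\sum_i(\Delta^{i,*})^{3/2}\Big).
\]
In the square integrable case the error has expectation $O(N^{-1/4})$. In the heavy-tailed case $\nabla^2f$ is bounded, so $(\Delta^{i,*})^{3/2}$ may be replaced by $\psi(\Delta^{i,*})$, and the expectation is $o(1)$.

Finally we use Lemma~\ref{le.apriori} once more. In the square integrable case, $\mu^N_t=\nu_{\lfloor Nt\rfloor}$ for all $t\le T$ with probability tending to one. In the heavy-tailed case, their difference has total variation at most $2\mathsf d_{\lfloor NT\rfloor}=\op(N^{-1/2})$.
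\end{proof}

\begin{proof}[Proof of Theorem \ref{th.clt}]
Set $\eta=\Gamma(\eta_0,W)$ and $\eta'=\Gamma(0,W')$. These processes are continuous, centered, Gaussian and independent. Proposition~\ref{pr.lin}, Lemma~\ref{le.donsker} and the continuous mapping theorem give the three convergences on $[0,T]$ when $j=0$.

The distributions $\eta_0$, $W_t$ and $W'_t$ are supported in $\supp\mu_0$, and \eqref{eq.U} preserves this property. Hence $\eta_t$ and $\eta'_t$ are supported in $\supp\bar\mu_t$. In the square integrable case, $\eta^N=\chi\eta^N$ on $[0,T]$ with probability tending to one. Multiplication by $\chi$ is bounded from $\cH^{-J}$ to $\cH^{-J,j}$, so items 1 and 2 hold for every $j$.

We now identify the limit. Let $U$ solve \eqref{eq.U} with data $(\eta_0,W)$, and let $f_u(\theta)$ be smooth in $(u,\theta)$ with support in a fixed compact set. Apply the product rule to $\langle f_u\circ X_u,\eta_0\rangle+\langle(\nabla f_u)\circ X_u,U_u\rangle$, and use $\nabla(b_u\cdot\nabla f_u)=\nabla^2f_u\,b_u+(\nabla b_u)^\top\nabla f_u$. The term $h\mu_0$ in $\mathbf L_u^{\mu_0}$ contributes $\langle\mathscr K_uf_u,\eta_u\rangle$. We find
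\begin{equation}\label{eq.ito}
\langle f_t,\eta_t\rangle=\langle f_0,\eta_0\rangle+\int_0^t\langle\partial_uf_u+\mathscr L_uf_u,\eta_u\rangle\,\di u+\int_0^t\langle(\nabla f_u)\circ X_u,\di W_u\rangle .
\end{equation}
The same identity holds for $(\eta',W')$, without the initial term. Moreover,
\[
\langle(\nabla f)\circ X_u,\zeta^\sI_u\rangle=-\kappa\big(\mathscr Q_u[f]-\langle\mathscr Q_u[f],\pi\rangle\big),\quad\langle(\nabla f)\circ X_u,\zeta^\sM_u-\zeta^\sI_u\rangle=-\kappa\big(\mathscr Q^\sM_u[f]-\mathscr Q_u[f]\big).
\]
So $\mathscr G_t=\int_0^tP_u(0,\di W_u)$ and $\mathscr G'_t=\int_0^tP_u(0,\di W'_u)$ are $\mathfrak G$-processes with the stated variances, independent of each other and of $\eta_0$. For constant $f_u$, \eqref{eq.ito} is \textbf{(EqL)}. For the solution of \eqref{eq.back} with terminal value $\chi f$, it gives \eqref{eq.var} and \eqref{eq.var2}. The cutoff has no effect on these identities, because of the supports.

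The difference $\tilde\eta$ of two solutions with the same data solves \textbf{(EqL)} with zero data, so it is of class $\mathcal C^1$ in $\cH^{-J-1}$. Then $\langle f_u,\tilde\eta_u\rangle$ is constant for each solution of \eqref{eq.back} with $f\in\mathcal C^\infty_c(\R^D)$, which forces $\tilde\eta_t=0$. In particular, the processes built for different $T$ agree. They are continuous and $T$ is arbitrary, so the convergences hold on $\R_+$.
\end{proof}

\section{Necessity of the conditions: proof of Theorem \ref{th.nec}}

In this appendix we work with the original algorithms. Assumption \textbf{A2} holds with $a=2$, and every sampled residual has absolute value between $1$ and a constant. Choose $R$ such that $\supp\bar\mu_t\subset B_R$ for $t\le1$. Note that $q_\theta(w)$ is bounded above and below by positive constants for $\theta\in B_{R+1}$ and $w\in\mathsf B$. We prove items 1 and 2 by contraposition. The last assertion of the theorem follows from them and from Theorem~\ref{th.clt}.

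\subsection{The case of BbB}

Let $\Lambda(t)=\varpi(w\in\mathsf B,|\nabla_ws|>t)$ and suppose that $t^{3/2}\Lambda(t)$ does not tend to $0$. Put
\[
L=\frac{2R+6}\kappa,\qquad E_N=\{w\in\mathsf B,\ LN<|\nabla_ws|\le2LN\},\qquad p_N=\varpi(E_N).
\]
Since $\Lambda$ is monotone and $\Lambda(LN)=\sum_{l\ge0}p_{2^lN}$, we have $p_N\ge cN^{-3/2}$ for infinitely many $N$. We only consider large such $N$.

Say that neuron $i$ \emph{jumps} at step $k$ if $\theta^i_0,\dots,\theta^i_k\in B_{R+1}$ and $(\Psi_{\theta^i_k}(\sZ^i_k),x_k,y_k)\in E_N$. Then $\sZ^i_k$ is bounded and $|m^i_{k+1}-m^i_k|\ge\kappa L-C/N$. Hence
\[
R+4\le|\theta^i_{k+1}|\le R'
\]
for a constant $R'$. In particular, each neuron jumps at most once. Given $\cF_k$, a neuron that has stayed in $B_{R+1}$ jumps with probability between $c_0p_N$ and $C_0p_N$. Given also $(x_k,y_k)$, the jumps of different neurons are independent, and each has probability at most $Cp_N$ because $\pi$ has finite support.

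By Lemma~\ref{le.smooth}(ii) with $p=1$, we have $\E[|\theta^i_{k+1}-\theta^i_k|\,|\,\cF_k]\le C_1/N$ whenever $\theta^i_k\in B_{R'+1}$. Markov's inequality then gives:
\begin{quote}
$(*)$ If a neuron is in $B_{R'}$ at a stopping time, the conditional probability that it moves farther than $1$ from that position within the next $Nt$ steps is at most $C_1t$.
\end{quote}

Fix $t\in(0,1]$ and $n=\lfloor Nt\rfloor$, and let $\mathsf n_k$ be the number of jumps at step $k$. By $(*)$, with probability at least $1-2C_1t$, at least half of the neurons stay in $B_{R+1}$ up to step $n$. On this event $\sum_{k<n}\E[\mathsf n_k|\cF_k]\ge c_0p_NnN/2$. Since $N^2p_N\to\infty$,
\[
\E\Big|\sum_{k<n}\big(\mathsf n_k-\E[\mathsf n_k|\cF_k]\big)\Big|^2\le\sum_{k<n}\E\mathsf n_k^2\le CN(Np_N+N^2p_N^2)=o\big((N^2p_N)^2\big).
\]
So with probability at least $1-2C_1t-o(1)$, at least $c_0tN^2p_N/4$ neurons jump before step $n$.

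By $(*)$ again, the expected number of neurons that jump and then move farther than $1$ from their landing point by step $n$ is at most $C_1t\cdot C_0tN^2p_N$. This number exceeds $c_0tN^2p_N/8$ with probability at most $8C_0C_1t/c_0$. Take $t$ small enough. Then, with probability at least $1/2$, at least $c_0tN^2p_N/8$ neurons lie in the annulus $\{R+3\le|\theta|\le R'+1\}$ at step $n$.

Let $f\in\mathcal C_c^\infty(\R^D)$ be nonnegative, equal to $1$ on this annulus and to $0$ on $B_{R+1}$. Then $\langle f,\bar\mu_t\rangle=0$ and $\langle f,\eta_t\rangle=0$, whereas
\[
\PP\big(\langle f,\eta^{N,\sB}_t\rangle\ge c_0tN^{3/2}p_N/8\big)\ge1/2
\]
for infinitely many $N$ with $N^{3/2}p_N\ge c$. So $\langle f,\eta^{N,\sB}_t\rangle$ does not converge in law to $\langle f,\eta_t\rangle$.\qed

\subsection{The case of MiVI}

If $\mu_0=\delta_{\theta_0}$, all neurons share one parameter $\theta_k=(m_k,\rho_k)$. Suppose that $\int_{w\in\mathsf B}|\nabla_ws|^2\di\varpi=\infty$. Fix $L>0$; constants may now depend on $L$. We show that the event
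\[
\Omega_N=\Big\{\max_{k\le N}|\theta_k-X_{k/N}(\theta_0)|\le L/\sqrt N\Big\}
\]
has probability tending to $0$.

Write $w_k=\Psi_{\theta_k}(\sZ^2_k)$. On $\Omega_N$ the increments of $m_k$ are $O(N^{-1/2})$, so $|\nabla_ws(w_k,x_k)|\le L'\sqrt N$ for all $k<N$, with a constant $L'$. Define
\[
\hat v_k=-\kappa\big(\phi(\theta_k,\sZ^1_k,x_k)-y_k\big)\nabla_ws(w_k,x_k)\,\mathbf 1_{|\nabla_ws(w_k,x_k)|\le L'\sqrt N}.
\]
Its conditional mean given $\cF_k$ is $\beta_N(\theta_k)$, where
\[
\beta_N(\theta)=-\kappa\iint(H(\theta,x)-y)\,\nabla_ws\,\mathbf 1_{|\nabla_ws|\le L'\sqrt N}\;q_\theta(w)\,\di w\,\di\pi .
\]
By \eqref{eq.q}, $\beta_N$ is bounded and Lipschitz on $B_{R+1}$, uniformly in $N$. When $\theta_k\in B_{R+1}$,
\[
\E\big[|\hat v_k-\beta_N(\theta_k)|^2\,\big|\,\cF_k\big]\ge c\int_{w\in\mathsf B}|\nabla_ws|^2\mathbf 1_{|\nabla_ws|\le L'\sqrt N}\,\di\varpi-C=:\Sigma_N\longrightarrow\infty .
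\]
The martingale $M_n=N^{-1/2}\sum_{k<n}(\hat v_k-\beta_N(\theta_k))$ has increments bounded by a constant. On $\Omega_N$,
\[
\sqrt N(m_n-m_0)=M_n+\frac1{\sqrt N}\sum_{k<n}(\beta_N-\kappa\nabla_m\KL)(\theta_k),\qquad n\le N.
\]

Take an independent copy of the algorithm, marked with tildes. Subtracting the two identities and using the Lipschitz bound, we find $\max_{n\le N}|M_n-\tilde M_n|\le L''$ on $\Omega_N\cap\tilde\Omega_N$, for a constant $L''$. Let $\tau$ be the first $n$ such that $n=N$, or $|M_n-\tilde M_n|>L''$, or $\theta_n\notin B_{R+1}$. For large $N$ we have $\tau=N$ on $\Omega_N\cap\tilde\Omega_N$. Optional stopping gives
\[
(L''+C)^2\ge\E|M_\tau-\tilde M_\tau|^2\ge\Sigma_N\frac{\E\tau}N\ge\Sigma_N\,\PP(\Omega_N)^2 .
\]
Hence $\PP(\Omega_N)\to0$ for every $L$.

Let $\chi\in\mathcal C_c^\infty(\R^D)$ equal $1$ on $B_{R+1}$. Suppose that $\langle f,\eta^{N,\sM}\rangle$ were tight for $f=\chi$ and for each component $f$ of $\theta\mapsto\chi(\theta)\theta$. Then $\chi(\theta_k)-1$ and $\chi(\theta_k)\theta_k-X_{k/N}(\theta_0)$ would be $\Op(N^{-1/2})$ uniformly in $k\le N$. The same would follow for $\theta_k-X_{k/N}(\theta_0)$, a contradiction.\qed

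\section{Second-order Central Limit Theorem: proof of Theorem \ref{th.second}}\label{sec.second}

We use the auxiliary systems of schemes I and B with $T=t$. By Lemma~\ref{le.apriori}, with probability tending to one they coincide with the original ones and stay in $B_{R+1}$. We may thus replace $f$ by $\chi f$, so that the $f_u$ are supported in a fixed compact set. Put
\[
n=\lfloor Nt\rfloor,\qquad h_k=f_{(k+1)/N},\qquad\eta^\bullet_k=\sqrt N(\nu^\bullet_k-\bar\mu_{k/N}),\qquad\mathsf D_k=N(\nu^\sB_k-\nu^\sI_k).
\]
Since $W^{N,\sI}=W^{N,\sB}$, Proposition~\ref{pr.lin} gives, in the norm of $\cH^{-J}$,
\begin{equation}\label{eq.first}
\max_{k\le n}\|\eta^\sI_k\|=\Op(1),\qquad\max_{k\le n}\|\eta^\sB_k-\eta^\sI_k\|=N^{-1/2}\max_{k\le n}\|\mathsf D_k\|=\op(1).
\end{equation}
In $\cH^J$ we have $f-f_{n/N}=O(1/N)$ and $h_k-f_{k/N}=-\frac1N\mathscr L_{k/N}h_k+O(N^{-2})$. As $\mathsf D_0=0$, summation by parts yields
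\begin{equation}\label{eq.tel}
\langle f,\mathsf D_n\rangle=\sum_{k<n}\Big[\langle h_k,\mathsf D_{k+1}-\mathsf D_k\rangle-\frac1N\langle\mathscr L_{k/N}h_k,\mathsf D_k\rangle\Big]+\op(1).
\end{equation}
For each scheme, Taylor's formula writes $N\langle h_k,\nu_{k+1}-\nu_k\rangle$ as $\mathsf T_k+\mathsf S_k$ plus a remainder, where
\[
\mathsf T_k=\frac1N\sum_i\nabla h_k(\vartheta^i_k)\cdot V^i_k,\qquad\mathsf S_k=\frac1{2N^2}\sum_iV^i_k\cdot\nabla^2h_k(\vartheta^i_k)V^i_k .
\]
The sum over $k$ of the remainders is at most $CN^{-2}\sum_{k,i}|V^i_k|^2\min(1,|V^i_k|/N)$. It tends to $0$ in $L^1$ because the $|V^i_k|^2$ are uniformly integrable.

We shall use the following law of large numbers. Let $(\Upsilon^i_k)_{N,i,k}$ be uniformly integrable, each $\Upsilon^i_k$ being a function of $(\theta^i_0,\sZ^i_k,x_k,y_k)$. Then
\begin{equation}\label{eq.lln}
\frac1{N^2}\sum_{k<n}\sum_{i\le N}(\Upsilon^i_k-\E\Upsilon^i_k)\longrightarrow0\quad\text{in }L^1 .
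\end{equation}
Indeed, two terms that share neither index are independent, so after truncation the variance is $O(1/N)$.

\paragraph{Step 1. The second-order terms.}
Let
\begin{align*}
\bar V^{i,\sI}_k&=-\kappa\,r_{k/N}(x_k,y_k)\nabla H(X^i_k,x_k)-\kappa\nabla\KL(X^i_k),\\
\bar V^{i,\sB}_k&=\bar V^{i,\sI}_k-\kappa\,r_{k/N}(x_k,y_k)\big(\nabla\phi(X^i_k,\sZ^i_k,x_k)-\nabla H(X^i_k,x_k)\big).
\end{align*}
The proof of \eqref{eq.freeze}, with the uniform integrability given by Lemma~\ref{le.apriori}, shows that $V^i_k-\bar V^i_k\to0$ in $L^2$ uniformly in $i,k$, for both schemes. We may therefore replace $(\vartheta^i_k,V^i_k)$ by $(X^i_k,\bar V^i_k)$ in $\sum_k\mathsf S_k$, and then apply \eqref{eq.lln}. The difference $\bar V^{i,\sB}_k-\bar V^{i,\sI}_k$ is centered under $\E_k$, so the cross terms have mean zero. The remaining means form a Riemann sum for $\mathfrak m$, whose integrand is continuous in $u$ by Lemma~\ref{le.smooth}. Thus
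\begin{equation}\label{eq.S}
\sum_{k<n}(\mathsf S^\sB_k-\mathsf S^\sI_k)\longrightarrow\mathfrak m\quad\text{in probability}.
\end{equation}

\paragraph{Step 2. The first-order terms.}
For a probability measure $\nu$, set
\[
\Phi_k(\nu)=-\kappa\big(\langle\bar F(\cdot,x_k),\nu\rangle-y_k\big)\langle\nabla h_k\cdot\bar G(\cdot,x_k),\nu\rangle-\kappa\Big\langle\nabla h_k\cdot\Big(\chi\nabla\KL+\frac{\chi^2\nabla S(\cdot,x_k)}{2N}\Big),\nu\Big\rangle .
\]
Then $\mathsf T^\sI_k=\Phi_k(\nu^\sI_k)$. For scheme B, define
\[
\alpha^i_k=F(\vartheta^i_k,\sZ^i_k,x_k)-\bar F(\vartheta^i_k,x_k),\qquad\beta^i_k=\nabla h_k(\vartheta^i_k)\cdot\big(G(\vartheta^i_k,\sZ^i_k,x_k)-\bar G(\vartheta^i_k,x_k)\big),
\]
and let $\alpha_k,\beta_k$ be their averages over $i$. By \eqref{eq.unb}, $\E_k[\alpha_k\beta_k]=\frac1{2N}\langle\chi^2\nabla h_k\cdot\nabla S(\cdot,x_k),\nu^\sB_k\rangle$. Expanding the product in $\mathsf T^\sB_k$ gives
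\begin{equation}\label{eq.TB}
\mathsf T^\sB_k=\Phi_k(\nu^\sB_k)+\frac1N\sum_iY^i_k-\kappa\big(\alpha_k\beta_k-\E_k[\alpha_k\beta_k]\big),
\end{equation}
where
\[
Y^i_k=-\kappa\big(\langle\bar F(\cdot,x_k),\nu^\sB_k\rangle-y_k\big)\beta^i_k-\kappa\langle\nabla h_k\cdot\bar G(\cdot,x_k),\nu^\sB_k\rangle\,\alpha^i_k .
\]

Under $\E_k$ the pairs $(\alpha^i_k,\beta^i_k)$ are independent and centered. Omitting the index $k$ on them,
\[
N^4\,\E_k(\alpha\beta)^2=\sum_i\E_k(\alpha^i\beta^i)^2+\sum_{i\ne l}\Big(\E_k(\alpha^i)^2\,\E_k(\beta^l)^2+2\,\E_k[\alpha^i\beta^i]\,\E_k[\alpha^l\beta^l]\Big).
\]
We have $|\alpha^i_k|\le Ca(x_k)\mathfrak b(\sZ^i_k)$, and $a(x_k)\mathfrak b(\sZ^i_k)\beta^i_k$ is bounded in $L^2$. Hence $\E(\alpha_k\beta_k)^2\le C/N^2$. The last terms of \eqref{eq.TB} are martingale differences, so their sum over $k<n$ has second moment $O(1/N)$.

Next, $|\Phi_k(\nu^\sB_k)-\Phi_k(\nu^\sI_k)|\le CA(x_k,y_k)^2\|\mathsf D_k\|/N$. The martingale part of the sum of these differences has predictable quadratic variation at most $CN^{-2}\sum_k\|\mathsf D_k\|^2$, which is $\op(1)$ by \eqref{eq.first}. By Lenglart's inequality this martingale is $\op(1)$.

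Up to a linear form in $\nu$ of norm $O(1/N)$, the average of $\Phi_k(\nu)$ over $(x_k,y_k)$ is $\langle\nabla h_k\cdot b(\cdot,\nu),\nu\rangle$. With $\varphi=\nu-\bar\mu_{k/N}$, this equals a constant plus
\[
\langle\mathscr L_{k/N}h_k,\varphi\rangle+\iint\nabla h_k(\theta)\cdot K(\theta,\theta')\,\varphi(\di\theta)\,\varphi(\di\theta').
\]
The quadratic form is bounded on $\cH^{-J}$. By \eqref{eq.first}, its values at $N^{-1/2}\eta^\sB_k$ and $N^{-1/2}\eta^\sI_k$ differ by $\op(1/N)$. Therefore, uniformly in $k$,
\[
\E\big[\Phi_k(\nu^\sB_k)-\Phi_k(\nu^\sI_k)\,\big|\,\cF_k\big]=\frac1N\langle\mathscr L_{k/N}h_k,\mathsf D_k\rangle+\op(1/N).
\]
The main term cancels in \eqref{eq.tel}. With \eqref{eq.S} and \eqref{eq.TB}, we arrive at
\begin{equation}\label{eq.last}
\langle f,\mathsf D_n\rangle=\mathfrak m+\frac1N\sum_{k<n}\sum_iY^i_k+\op(1).
\end{equation}

\paragraph{Step 3. The Gaussian limit.}
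Define $\bar Y^i_k$ as $Y^i_k$, with $\vartheta^i_k$ and $\nu^\sB_k$ replaced by $X^i_k$ and $\bar\mu_{k/N}$. The squares of both families are uniformly integrable, and $Y^i_k-\bar Y^i_k\to0$ in $L^2$ uniformly in $i,k$, as in \eqref{eq.freeze}. These $O(N^2)$ differences are pairwise orthogonal, because they are centered under $\E_k$ and, for fixed $k$, independent under $\E_k$. So we may replace $Y$ by $\bar Y$ in \eqref{eq.last}.

Given the initial parameters and all the data, the $\bar Y^i_k$ are independent and centered. The conditional variance of $\frac1N\sum_{k,i}\bar Y^i_k$ is $N^{-2}\sum_{k,i}\E_k(\bar Y^i_k)^2$. It converges in probability to $\mathfrak s^2$, by \eqref{eq.lln} and the convergence of Riemann sums. For each $\epsilon>0$, the Lindeberg sum $N^{-2}\sum_{k,i}\E_k[(\bar Y^i_k)^2\mathbf 1_{|\bar Y^i_k|>\epsilon N}]$ tends to $0$ in $L^1$ by uniform integrability. By Lindeberg's theorem, the conditional characteristic function of $\frac1N\sum_{k,i}\bar Y^i_k$ converges in probability to that of $\mathcal N(0,\mathfrak s^2)$. Taking expectations and using \eqref{eq.last} completes the proof.\qed

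\end{document}
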